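\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\ag}{\alpha_\gamma}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE \bf
Stable Stepsizes for TD Learning: Arbitrary Gaps and the Limits of Polynomial Lyapunov Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo and Hu certify an interval $(0,\bar\alpha)$ of mean square stable stepsizes for temporal difference (TD) learning, using Lyapunov matrices that are affine in the stepsize. We determine how far such a description can be from the full set of stable stepsizes. We consider on-policy linear TD(0) along one trajectory of a finite ergodic Markov chain, with feature vectors that span the space and have norm at most one. For every discount factor $\gamma\in(0,1)$, a set is the stability set of some instance if and only if it is a bounded finite union of open intervals containing $(0,\ag]$. Here $\ag$ is explicit and tends to zero as $\gamma\to1$. Four features suffice. Thus lowering a small stable stepsize can cause divergence. With two features and at most $n$ states, the largest number of intervals is $\Theta(n)$. With three features, certifying a given interval above $\ag$ by Lyapunov matrices polynomial in the stepsize takes worst-case degree $\Theta(n)$, even when all smaller stepsizes are stable.
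\end{abstract}

\section{Introduction}

Control theory offers a systematic way to find safe parameters for an iterative algorithm: model the algorithm as a dynamic system and solve a convex program for a Lyapunov function \cite{Lessard}. For temporal difference (TD) learning, the appropriate model is a Markov jump linear system (MJLS) \cite{HuSyed}. Guo and Hu \cite{GuoHu} solved the associated semidefinite program (SDP) with matrices of the form $\bar G+\alpha\tilde G_i$, and obtained an explicit interval $(0,\bar\alpha)$ of mean square stable stepsizes~$\alpha$.

Other guarantees for linear TD(0) have the same shape: the stepsize must lie below a bound. This is so for Markovian data \cite{Bhandari,Srikant,Mitra}, for the instance-independent stepsizes available with independent or thinned data \cite{Lakshmi,Samsonov,Kobeissi}, and for recent decaying schedules \cite{LeeOrabona}. With independent data this shape loses nothing, because the stable stepsizes form an interval. One might therefore hope to improve \cite{GuoHu} by adding a few higher powers of $\alpha$ to the Lyapunov matrices, until $\bar\alpha$ approaches a critical stepsize beyond which TD(0) is unstable.

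In this paper, we show that both parts of this hope fail for Markovian data. Throughout, the chain is finite and ergodic, and the feature vectors span $\R^d$ and have norm at most one. Every instance is stable up to a constant $\ag$, which behaves like $\sqrt{2(1-\gamma)}$ as $\gamma\to1$. Our main result is that above $\ag$, every bounded pattern of finitely many open intervals occurs, with exactly prescribed endpoints. For example, $\ag\approx0.133$ when $\gamma=0.99$, so some instance with four features has the stability set
\[
(0,\,0.14)\cup(0.2,\,0.3)\cup(0.5,\,100).
\]
Inside the gaps, the divergence occurs with probability one. We also show that the number of intervals can be proportional to the number of states. Finally, the degree needed to certify an interval above $\ag$ can be proportional to the number of states, even without gaps. Both orders are optimal.

Disconnected sets of stabilizing gains are familiar in feedback control \cite{Gryazina,Feng}, where the plant can be chosen freely. For differential TD learning, stability of the mean dynamics as a function of a stepsize parameter is studied in \cite{Antrobius}. In our setting the mean dynamics are always stable, and at small stepsizes no single update overshoots. We know of no earlier characterization of the stability sets of TD(0), and no earlier degree lower bound for its SDP. Polynomially parameter-dependent Lyapunov matrices come from robust control \cite{Bliman}, and our degree upper bound adapts the adjugate argument of \cite{ZTI}. Building a function of a parameter out of many small actions is an idea from ensemble control \cite{LiKhaneja}. The constant $\ag$ comes from an elementary energy balance, related to the worst-case analysis of a modified TD rule in \cite{Schapire}. We derive it because the constructions need it; our contribution concerns what happens above it.

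\section{Preliminaries and Problem Formulation}

\subsection{Notation}
We write $e_i$ for the standard basis vectors, $\norm{\cdot}$ for the Euclidean and spectral norms, and $\rho(\cdot)$ for the spectral radius. The top left entry of a matrix $B$ is $B_{11}$. The symbols $\succ$ and $\succeq$ refer to the semidefinite order. Convergence in $C^r$ means uniform convergence of the derivatives of orders $0,\ldots,r$.

\subsection{TD Learning as a Jump System}
Fix $\gamma\in(0,1)$. An \emph{instance} consists of a Markov chain $\{s_k\}$ on $\{1,\ldots,n\}$ with transition matrix $P$, and feature vectors $\phi(s)\in\R^d$, subject to the following assumption.

\begin{assumption}\label{as}
The chain is irreducible and aperiodic. The vectors $\phi(s)$ span $\R^d$ and satisfy $\norm{\phi(s)}\le1$.
\end{assumption}

The norm bound only fixes the unit in which $\alpha$ is measured. The other conditions make the mean update matrix Hurwitz \cite{TVR}, as required in \cite{GuoHu}.

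The error of TD(0) obeys an affine recursion whose linear part does not depend on the rewards. That linear part is
\begin{equation}\label{eq:td}
\begin{gathered}
\zeta_{k+1}=H_{s_ks_{k+1}}\zeta_k,\\
H_{ss'}=I-\alpha\phi(s)\big(\phi(s)-\gamma\phi(s')\big)^\tp .
\end{gathered}
\end{equation}
With zero rewards, \eqref{eq:td} is TD(0) itself. It is an MJLS whose modes are the pairs $i=(s,s')$ with $P(s,s')>0$. Let $p_{ij}$ be the transition probabilities of the modes. The system is mean square stable (MSS) if $\mathbb{E}\norm{\zeta_k}^2\to0$ from every initial condition. The \emph{stability set} of the instance is
\[
\Omega=\{\alpha>0:\ \text{\eqref{eq:td} is MSS}\}.
\]
On $n$-tuples $X$ of symmetric matrices, define
\[
(\cT_\alpha X)_s=\sum_{s'}P(s,s')H_{ss'}^\tp X_{s'}H_{ss'} .
\]

\begin{proposition}\label{pr:mss}
The following are equivalent: (i) $\alpha\in\Omega$; (ii) $\rho(\cT_\alpha)<1$; (iii) there are $G_i\succ0$ with
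\begin{equation}\label{eq:sdp}
G_i-H_i^\tp\Big(\sum_jp_{ij}G_j\Big)H_i\succ0\quad\text{for all modes }i.
\end{equation}
\end{proposition}
\begin{proof}
The equivalence of (i) and (iii) is standard \cite[Ch.~3]{Costa}. Let $\mathbf I=(I,\ldots,I)$. Given $s_0=s$, we have $\mathbb{E}\norm{\zeta_k}^2=\zeta_0^\tp(\cT_\alpha^k\mathbf I)_s\zeta_0$. Since $\cT_\alpha$ preserves the semidefinite order, $\cT_\alpha^k\mathbf I\to0$ if and only if $\cT_\alpha^k\to0$.
\end{proof}

A \emph{certificate of degree $m$} on an interval $\cJ$ is a tuple of symmetric matrix polynomials $X_s(\alpha)$ of degree at most $m$ such that
\begin{equation}\label{eq:cert}
X_s\succ0,\quad X_s\succeq(\cT_\alpha X)_s\quad\text{for all }s\text{ and }\alpha\in\cJ .
\end{equation}
A polynomial solution of \eqref{eq:sdp} gives a certificate of the same degree, namely $X_s=\sum_{s'}P(s,s')G_{(s,s')}$. In particular, the proof of \cite[Theorem~3]{GuoHu} gives a certificate of degree one on $(0,\bar\alpha)$. Allowing equality in \eqref{eq:cert} only strengthens our lower bound.

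\subsection{Main Objective: The Possible Shapes of $\Omega$}
If the modes were drawn independently, MSS would be equivalent to $\mathbb{E}[H^\tp GH]-G\prec0$ for some $G\succ0$. The left side is convex in $\alpha$ and vanishes at zero, so the same $G$ would work for every smaller stepsize. Our objective is to find what remains of this picture along a trajectory. Define
\begin{equation}\label{eq:ag}
\begin{cases}
\ag=2/(1+3\gamma), & \gamma^2\le1/3,\\
\gamma^2\ag^2=(1-\gamma^2)(1-\ag),\ \ag>0, & \gamma^2>1/3.
\end{cases}
\end{equation}
In both cases $\gamma\ag<1$ and $(1+\gamma)\ag<2$. Table~\ref{tab} lists the results.

\begin{table*}[t]
\caption{Stable Stepsizes of TD(0) under Assumption~\ref{as}, with $n$ States and $d$ Features}
\label{tab}
\begin{center}
\begin{tabular}{c|c|c}
\hline
Quantity & Every instance (Proposition~\ref{pr:upper}) & Matching construction\\
\hline
Shape of $\Omega$ & Bounded finite union of open intervals containing $(0,\ag]$ & Every such set, $d=4$ (Theorem~\ref{th:main})\\
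Number of intervals & At most $nd(d+1)$ & Linear in $n$, $d=2$ (Theorem~\ref{th:count})\\
Certificate degree & At most $nd(d+1)$ & Linear in $n$, $d=3$ (Theorem~\ref{th:deg})\\
\hline
\end{tabular}
\end{center}
\end{table*}

\section{Analysis of the Stable Stepsizes}

\subsection{Restrictions That Hold for Every Instance}
Consider one step $\zeta\mapsto\zeta'$ of \eqref{eq:td}, with current feature $\phi$ and next feature $\phi'$. Put
\[
v=\phi^\tp\zeta,\quad v'=\phi'^\tp\zeta',\quad\delta=\gamma\phi'^\tp\zeta-v,\quad\beta=\phi^\tp\phi' .
\]
Then $\zeta'=\zeta+\alpha\delta\phi$, and hence
\begin{align}
\norm{\zeta'}^2-\norm{\zeta}^2&=\alpha\big(2\delta v+\alpha\delta^2\norm{\phi}^2\big),\label{eq:energy}\\
\gamma v'&=v+\kappa\delta,\qquad\kappa=1+\alpha\gamma\beta.\label{eq:link}
\end{align}

\begin{lemma}\label{lem:small}
Every instance satisfies $(0,\ag]\subset\Omega$ and has a certificate of degree one on $(0,\ag]$.
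\end{lemma}
\begin{proof}
Let $p=\gamma(1+3\gamma)/(1+\gamma)$ if $\gamma^2\le1/3$, and $p=1$ otherwise. Then $p\le1$, $p\ag<1$, and
\begin{equation}\label{eq:p}
(1-p+p\gamma\ag)^2=(1-\gamma^2)(1-p\ag).
\end{equation}
In the first case, both sides equal $(1-\gamma)^2$. Take $X_s=I-p\alpha\phi(s)\phi(s)^\tp\succ0$ and $V=\zeta^\tp X_s\zeta$. After scaling the features by $\sqrt{\alpha/\ag}$, we may assume $\alpha=\ag$. We claim that every step strictly decreases $V$ unless $v=\delta=0$, in which case $V$ is unchanged.

By \eqref{eq:energy} and \eqref{eq:link}, the change in $V$ is at most $\alpha/\gamma^2$ times
\[
-p(1-\gamma^2)v^2+2(\gamma^2-p\kappa)v\delta+(\alpha\gamma^2-p\kappa^2)\delta^2 .
\]
This form has determinant $\gamma^2[(1-\gamma^2)(1-p\alpha)-(p\kappa-1)^2]$. If $|\beta|<1$, the determinant is positive by \eqref{eq:p}, so the form is negative definite. If $|\beta|=1$, then $\phi'=\beta\phi$ is a unit vector and $\delta=-(1-\gamma\beta)v$. The change in $V$ is then $(1-p\alpha)(h^2-1)v^2$, where $h=1-\alpha(1-\gamma\beta)\in(-1,1)$. This proves the claim, and with it \eqref{eq:cert}.

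Choose $T$ so that from each state, some path of length $T$ and positive probability takes a step from every state. If $V$ is constant along that path, then $\zeta$ is constant and orthogonal to all features, so $\zeta=0$. By compactness, $\mathbb{E}V$ contracts by a fixed factor every $T$ steps.
\end{proof}

\begin{proposition}\label{pr:upper}
For every instance, $\Omega$ is a bounded union of at most $nd(d+1)$ open intervals, and it contains $(0,\ag]$. The SDP \eqref{eq:sdp} has a polynomial solution of degree at most $nd(d+1)$ that is valid on all of $\Omega$.
\end{proposition}
\begin{proof}
The set $\Omega$ is open by Proposition~\ref{pr:mss} and contains $(0,\ag]$ by Lemma~\ref{lem:small}. The coefficients of the characteristic polynomial of $\cT_\alpha$ are polynomials in $\alpha$ that are bounded on $\Omega$. If $\Omega$ were unbounded they would be constant, which contradicts $\rho(\cT_0)=1$.

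The polynomial $\Delta(\alpha)=\det(\mathrm{Id}-\cT_\alpha)$ has degree at most $nd(d+1)$ and is positive on $\Omega$. At the right endpoint of a component of $\Omega$, we have $\rho(\cT_\alpha)=1$. A linear map preserving a proper cone has its spectral radius as an eigenvalue \cite[Ch.~1]{Berman}, so this endpoint is a root of $\Delta$. This bounds the number of components.

Let $X=\operatorname{adj}(\mathrm{Id}-\cT_\alpha)\mathbf I$, which has degree at most $nd(d+1)-2$. On $\Omega$ we have $X=\Delta\sum_k\cT_\alpha^k\mathbf I\succ0$. Put $G_{(s,s')}=H_{ss'}^\tp X_{s'}H_{ss'}+\Delta I$. Then $\sum_{s'}P(s,s')G_{(s,s')}=X_s$, so the left side of \eqref{eq:sdp} equals $\Delta I\succ0$.
\end{proof}

\subsection{Building Blocks for the Constructions}
Our instances repeat a single episode. A \emph{word} of length $\ell$ is a list $(\phi_1,\ldots,\phi_\ell)$ of vectors in the unit ball, with $\phi_1=0$. Its \emph{matrix} is the polynomial
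\[
W(\alpha)=H_\ell\cdots H_1,\quad H_s=I-\alpha\phi_s(\phi_s-\gamma\phi_{s+1})^\tp,
\]
where $\phi_{\ell+1}=0$. A word in $\R^2$ is called \emph{planar}.

A word whose vectors span $\R^d$ defines an instance with $\ell$ states and $\phi(s)=\phi_s$. The chain moves around the cycle $1\to2\to\cdots\to\ell\to1$, except that it stays at state $1$ with probability $1/2$. The spanning condition is automatic if $\rho(W(\alpha))<1$ for some $\alpha$, since $W$ fixes any vector orthogonal to all features.

\begin{lemma}\label{lem:lap}
The instance defined by a word has $\Omega=\{\alpha>0:\rho(W(\alpha))<1\}$. If $\rho(W(\alpha))>1$ and $s_0=1$, then for almost every $\zeta_0$, the norm $\norm{\zeta_k}$ grows exponentially with probability one.
\end{lemma}
\begin{proof}
Steps from state $1$ do not change $\zeta$. Starting there, the iterate after $j$ laps is exactly $W^j\zeta_0$. Partial laps have bounded matrices, and the number of laps grows linearly in $k$ almost surely. If $\rho(W)<1$, bounded convergence gives MSS. If $\rho(W)\ge1$, then $W^j\zeta_0$ is bounded away from zero for some $\zeta_0$. If $\rho(W)>1$, it grows exponentially for $\zeta_0$ outside a proper subspace.
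\end{proof}

We describe words through their matrices, using four rules.
\begin{enumerate}
\item Concatenating words multiplies their matrices.
\item The word $(0,\phi)$ has matrix $L_\phi=I-\alpha\phi\phi^\tp$. Hence we can multiply any one coordinate by $1-c\alpha$, for $0\le c\le1$.
\item Scaling all features by $\sqrt c\le1$ gives $W(c\alpha)$.
\item Applying an orthogonal matrix $O$ to all features gives $OWO^\tp$.
\end{enumerate}
The next lemma supplies a word that amplifies one direction.

\begin{lemma}\label{lem:amp}
For every $a>\ag$, some planar word has a matrix $A$ with $A(a)e_1=\lambda e_1$, $\lambda>1$, and $|\det A(a)|<1$.
\end{lemma}
\begin{proof}
By rule 3, it suffices to treat a sequence of values $a$ decreasing to $\ag$. So we assume $a\gamma<1$ and $a\gamma\ne1-\gamma^2$.

\emph{Step 1: A scalar sequence that gains energy.} We find signs $y_1,\ldots,y_\ell$ and reals $v_1,\ldots,v_\ell$ such that
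\begin{equation}\label{eq:gain}
\sum_{k=1}^\ell(2\delta_kv_k+a\delta_k^2)>0,\quad
\delta_k=\frac{\gamma v_{k+1}-v_k}{1+a\gamma y_ky_{k+1}},
\end{equation}
where $y_{\ell+1}=v_{\ell+1}=0$. We take $|v_\ell|=1$, so the last term is $a-2$.

If $\gamma^2\le1/3$, let $y_k=v_k=(-1)^k$. Each term with $k<\ell$ equals $q(aq-2)$, where $q=(1+\gamma)/(1-a\gamma)$. This is positive because $a>2/(1+3\gamma)$. So \eqref{eq:gain} holds for large $\ell$.

If $\gamma^2>1/3$, let $\mu=(1-\gamma^2)/(a\gamma^2)$ and $r_\pm=|1/\gamma\pm\mu|$. The function $\gamma^2\alpha^2-(1-\gamma^2)(1-\alpha)$ increases for $\alpha>0$, and equals $(1-\gamma)(1-3\gamma^2)/\gamma<0$ at $\alpha=(1-\gamma)/\gamma$. Hence $1-\gamma<a\gamma<1$, which gives $0<r_-<1<r_+$. Start from $y_\ell=v_\ell=1$ and go backward. Let $\beta_k=1$ if $|v_{k+1}|\le1$ and $\beta_k=-1$ otherwise, and set
\[
y_k=\beta_ky_{k+1},\qquad v_k=(1/\gamma+\beta_k\mu)v_{k+1}.
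\]
Then $r_-\le|v_k|\le r_+$ for all $k\le\ell$. For $k<\ell$ we have $\delta_k=-\beta_k\mu v_{k+1}$, and so
\[
2\delta_kv_k+a\delta_k^2=v_{k+1}^2-v_k^2+\mu\big(a-(1-a)\mu\big)v_{k+1}^2 .
\]
The last coefficient is positive because $a>\ag$. The other terms telescope, so \eqref{eq:gain} holds for large $\ell$.

\emph{Step 2: Realization by features.} Put $w_1=0$, $w_{k+1}=w_k+ay_k\delta_k$, and $x_k=v_k-y_kw_k$. For small $\epsilon>0$, take the word consisting of $0$ followed by the unit vectors
\[
\Big(\epsilon x_k,\ y_k\sqrt{1-\epsilon^2x_k^2}\Big),\qquad k=1,\ldots,\ell .
\]
Run it with stepsize $a$ from $e_1/\epsilon$, and let $\zeta_k$ be the iterate on reaching the $k$-th unit vector. We claim that $\epsilon\zeta_k(1)\to1$ and $\zeta_k(2)\to w_k$ as $\epsilon\to0$. This holds for $k=1$. If it holds for $k$, then at that step $v\to v_k$ and
\[
\delta\to\gamma(x_{k+1}+y_{k+1}w_k)-v_k=\delta_k,
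\]
which gives the claim for $k+1$. By \eqref{eq:energy} and \eqref{eq:gain}, the matrix $B$ of this word has $\sigma=\norm{B(a)e_1}>1$ for small $\epsilon$.

\emph{Step 3: Alignment.} Let $O$ be a symmetric orthogonal matrix with $Oe_1=B(a)e_1/\sigma$. At $\alpha=a$, we have $OBOBe_1=\sigma^2e_1$. Take $A=\diag(1,1-c\alpha)^NOBOB$ with $c>0$ small and $N$ large.
\end{proof}

From now on, $M\ge2$ is a constant, and we write
\[
\cK=[\ag,M],\qquad u=1-\alpha/M,\qquad D=\diag(1,u,u).
\]
By rule 2, $D$ is the matrix of a word. For every $r$, we have $u^N\to0$ and $D^N\to e_1e_1^\tp$ in $C^r(\cK)$ as $N\to\infty$.

The last block sends a small part of the first coordinate of $\R^3$ through a planar word, and returns it with a chosen sign. Place a planar word with matrix $B$ in the last two coordinates. For $|c|\le3/4$, define the word matrix
\[
E(B,c)=L_{(\sgn(c)\sqrt{|c|},\,\frac12,\,0)}\ \diag(1,B)\ L_{(\sqrt{|c|},\,\frac12,\,0)} .
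\]
It depends continuously on $c$, and multiplying out gives
\begin{equation}\label{eq:E}
E(B,c)_{11}=(1-\alpha|c|)^2+\tfrac14\alpha^2c\,B_{11}.
\end{equation}

\subsection{Every Admissible Set Occurs}
To first order, a product of the factors \eqref{eq:E} forms a signed linear combination of entries $B_{11}$. It also suffers a loss proportional to the sum of the absolute coefficients. The key point is that above $\ag$, this loss can be made negligible.

Call a polynomial a \emph{gain} if it is $B_{11}$ for some planar word. A \emph{representation} of a polynomial $h$ is an identity $h=\sum_jc_jg_j$, where the sum is finite and each $g_j$ is a finite product of gains. Its \emph{cost} is $\sum_j|c_j|$. When representations are added or multiplied, their costs add or multiply. Both $1$ and $1-\alpha$ are gains. Expanding in powers of $1-\alpha$ therefore represents every polynomial, with coefficients that depend linearly on it.

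\begin{lemma}\label{lem:cut}
Let $\ag<b<M$, $r\ge0$, and $\eta>0$. There is a polynomial $\chi$ with a representation of cost at most $\eta$, such that $0\le\chi\le1$ on $\cK$ and $\norm{\chi-1}_{C^r[b,M]}\le\eta$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:amp} and compactness, there are gains $g_1,\ldots,g_J$ with $\max_j|g_j|>1$ on $[b,M]$. For large $k$, the polynomial $w=J^{-1}\sum_jg_j^{2k}$ satisfies $w\ge5$ on $[b,M]$. It is nonnegative and has cost one. Let $\Gamma=\max_\cK w$, and consider the binomial tail
\[
\chi_N=\sum_{j\ge4N/\Gamma}\binom Nj\Big(\frac w\Gamma\Big)^j\Big(1-\frac w\Gamma\Big)^{N-j}.
\]
Clearly $0\le\chi_N\le1$ on $\cK$. Its cost is at most
\begin{align*}
\sum_{j\ge4N/\Gamma}\binom Nj\frac{(1+1/\Gamma)^{N-j}}{\Gamma^j}
&\le e^{-4N/\Gamma}\Big(1+\frac{1+e}\Gamma\Big)^N\\
&\le e^{(e-3)N/\Gamma},
\end{align*}
where we inserted the factor $e^{j-4N/\Gamma}\ge1$. This tends to zero.

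On $[b,M]$, Hoeffding's inequality gives $1-\chi_N\le e^{-2N/\Gamma^2}$. Since $\deg\chi_N=O(N)$, Markov's inequality for polynomials gives $\norm{\chi_N-1}_{C^r[b,M]}=O(N^{2r}e^{-2N/\Gamma^2})$. Take $\chi=\chi_N$ with $N$ large.
\end{proof}

We can now prove that the restrictions on the shape of $\Omega$ in Proposition~\ref{pr:upper} are the only ones.

\begin{theorem}\label{th:main}
Let $\gamma\in(0,1)$. A set $S\subset(0,\infty)$ is the stability set of an instance satisfying Assumption~\ref{as} if and only if it is a bounded finite union of open intervals that contains $(0,\ag]$. The instance can be defined by a word in $\R^4$ with $\rho(W(\alpha))>1$ for every $\alpha>0$ outside the closure of $S$.
\end{theorem}
\begin{proof}
Necessity is Proposition~\ref{pr:upper}. For sufficiency, write the components of $S$ as $(0,a_1),(b_2,a_2),\ldots,(b_q,a_q)$, and let
\[
f(\alpha)=(\alpha-a_1)\prod_{i=2}^q(\alpha-b_i)(\alpha-a_i),\qquad r=2q-1 .
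\]
Then $S=\{\alpha>0:f(\alpha)<0\}$. Fix $b\in(\ag,a_1)$ and $M>\max\{2,\sup S\}$. In the space of polynomials of degree less than $r$, fix a closed ball $\mathcal B$ around zero so small that $f+\tau<0$ on $[\ag,b]$ for all $\tau\in\mathcal B$. We build a word for each $\tau$, and then choose $\tau$ to make the endpoints exact.

\emph{Step 1: A cheap representation.} Let $\eta\in(0,1)$ and take $\chi$ from Lemma~\ref{lem:cut}. Multiplying representations gives
\[
(f+\tau)\chi=\sum_{j=1}^Jc_j(\tau)g_j .
\]
The products of gains $g_j$ do not depend on $\tau$, and the $c_j$ are affine in $\tau$. The cost $\sigma(\tau)=\sum_j|c_j(\tau)|$ satisfies $0<\sigma(\tau)\le C\eta$ on $\mathcal B$. Here and below, $C$ denotes constants independent of $\eta$ and $\tau$.

\emph{Step 2: The word.} If $g_j=(B_1)_{11}\cdots(B_l)_{11}$, put
\[
B_{j,N}=B_1\diag(1,u^N)B_2\cdots\diag(1,u^N)B_l .
\]
This planar word matrix converges in $C^r(\cK)$ as $N\to\infty$, and its top left entry tends to $g_j$. For small $t>0$, define
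\[
W_\tau=D^N\prod_{j=1}^J\Big(E\big(B_{j,N},\,tc_j(\tau)\big)D^N\Big).
\]
The following limits hold in $C^r(\cK)$, uniformly in $\tau\in\mathcal B$. By \eqref{eq:E}, we have $W_\tau\to\Lambda_\tau e_1e_1^\tp$ as $N\to\infty$, where
\[
\Lambda_\tau=\prod_{j=1}^J\Big((1-\alpha t|c_j(\tau)|)^2+\tfrac14\alpha^2tc_j(\tau)g_j\Big).
\]
As $t\to0$, we have $\Lambda_\tau\to1$ and
\begin{equation}\label{eq:limit}
\frac{4(\Lambda_\tau-1)}{t\alpha^2}\to(f+\tau)\chi-\frac{8\sigma(\tau)}{\alpha}.
\end{equation}
For real matrices near $e_1e_1^\tp$, the spectral radius is a simple positive eigenvalue, so it is an analytic function of the matrix. Taking first $t$ small and then $N$ large, we can therefore make
\[
F_\tau=\frac{4\big(\rho(W_\tau)-1\big)}{t\alpha^2}
\]
arbitrarily close in $C^r(\cK)$ to the right side of \eqref{eq:limit}. That right side is strictly negative for $(\alpha,\tau)$ in the compact set $[\ag,b]\times\mathcal B$. So we can fix $t$ and $N$ such that, for all $\tau\in\mathcal B$,
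\begin{equation}\label{eq:F}
F_\tau<0\text{ on }[\ag,b],\quad\norm{F_\tau-f-\tau}_{C^r[b,M]}\le C\eta .
\end{equation}
The map $\tau\mapsto F_\tau\in C^r(\cK)$ is continuous, because the coefficients of $W_\tau$ are continuous in $\tau$.

\emph{Step 3: Exact endpoints.} Let $\mathcal I$ denote Hermite interpolation at the $r$ roots of $f$, counted with multiplicity. It is a bounded linear map from $C^r[b,M]$ to the polynomials of degree less than $r$, with $\mathcal If=0$ and $\mathcal I\tau=\tau$. For small $\eta$, \eqref{eq:F} shows that
\[
\tau\mapsto\tau-\mathcal IF_\tau=\mathcal I(f+\tau-F_\tau)
\]
maps $\mathcal B$ into itself. Brouwer's theorem gives a $\tau$ with $\mathcal IF_\tau=0$. By the interpolation error formula, each $\alpha\in[b,M]$ has a $\xi\in[b,M]$ with
\[
F_\tau(\alpha)=f(\alpha)\,F_\tau^{(r)}(\xi)/r! .
\]
By \eqref{eq:F}, $F_\tau^{(r)}\ge r!-C\eta>0$ on $[b,M]$ for small $\eta$. Together with the first part of \eqref{eq:F}, this shows that $\rho(W_\tau)-1$ has the same sign as $f$ at every point of $\cK$. On $(0,\ag]$, Lemmas~\ref{lem:small} and \ref{lem:lap} give $\rho(W_\tau)<1$.

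\emph{Step 4: Large stepsizes.} Add a fourth coordinate and append the word $(0,\sqrt{2/M}\,e_4)$. The resulting matrix is $W=\diag(W_\tau,\,1-2\alpha/M)$. Its last entry has modulus below one on $(0,M)$ and above one on $(M,\infty)$. Since $f>0$ on $[M,\infty)$, the function $\rho(W)-1$ has the sign of $f$ on all of $(0,\infty)$. Lemma~\ref{lem:lap} completes the proof.
\end{proof}

By Lemma~\ref{lem:lap}, the instability inside the gaps is not an effect of rare trajectories. It occurs with probability one.

\subsection{The Number of Stability Intervals}
Theorem~\ref{th:main} does not bound the number of states. For the quantitative results we use a short word that oscillates rapidly in $\alpha$. In the rest of this section, $\cJ\subset(\ag,M]$ is a compact interval of positive length. All constants, including those in $O(\cdot)$, depend only on $\gamma$, $M$, and $\cJ$.

\begin{lemma}\label{lem:osc}
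There is a constant $C$ with the following property. For every $k\ge1$, there are a planar word of length at most $Ck$ with matrix $B$, and points $\alpha_0<\cdots<\alpha_k$ in $\cJ$ spaced at least $1/(Ck)$ apart, such that $|\det B|<1$ on $[\alpha_0,\alpha_k]$ and, for all $j$,
\[
(-1)^j\tr B(\alpha_j)\ge\frac{16}{\ag},\qquad(-1)^jB_{11}(\alpha_j)\ge\frac{16}{\ag}.
\]
\end{lemma}
\begin{proof}
Take $A$ from Lemma~\ref{lem:amp} at an interior point $a$ of $\cJ$. At $a$, the eigenvalue $\lambda$ is simple, and its spectral projector has top left entry $1$. Choose a compact interval $\cJ'\subset\cJ$ around $a$ on which $|\det A|<1$, this eigenvalue is at least some $\lambda_0>1$, and that entry lies in $[1/2,3/2]$. The other eigenvalue has modulus below one there. Hence $\tr A^N$ and $(A^N)_{11}$ are both at least $(\lambda_0^N-1)/2$ on $\cJ'$.

Let $c=1/(2M)$, $x=c\alpha\le1/2$, and $y=\gamma x/(1-x)\in(0,1)$. The word $\sqrt c\,(0,e_1,e_2,0,e_2,-e_1)$ has matrix
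\[
Q=(1-x)^2\bmat{1&0\\-y&1}\bmat{1&y\\0&1}.
\]
Its eigenvalues are $(1-x)^2e^{\pm i\psi}$, where $\psi=\arccos(1-y^2/2)$ is smooth and strictly increasing in $\alpha$ on $\cJ'$.

For a suitable $\ell=O(k)$, the function $\ell\psi/\pi$ takes $k+1$ consecutive integer values on $\cJ'$, the first of them even. Let $\alpha_0,\ldots,\alpha_k$ be the corresponding points. They are at least $\pi/(\ell\max\psi')$ apart, and
\[
Q(\alpha_j)^\ell=(-1)^j(1-c\alpha_j)^{2\ell}I,\qquad(1-c\alpha_j)^{2\ell}\ge4^{-\ell}.
\]
Take $B=A^NQ^\ell$, with $N=O(k)$ chosen so that $(\lambda_0^N-1)/2\ge4^\ell\cdot16/\ag$.
\end{proof}

\begin{theorem}\label{th:count}
For every $k\ge1$, there is an instance with two features and $O(k)$ states whose stability set has at least $k$ components inside $\cJ$.
\end{theorem}
\begin{proof}
Use the word of Lemma~\ref{lem:osc}. At each $\alpha_j$ we have $|\tr B|>2$, so $\rho(B)>1$. The trace vanishes somewhere between any two consecutive points, and there $\rho(B)=|\det B|^{1/2}<1$. Now apply Lemma~\ref{lem:lap}.
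\end{proof}

At the points $\alpha_j$, Lemma~\ref{lem:lap} gives exponential growth, so $\rho(\cT_\alpha)>1$. The proof therefore rests on finitely many strict inequalities for $\rho(\cT_\alpha)$. The conclusion persists for all nearby instances, including ones whose transition probabilities are all positive.

\subsection{The Degree of SDP Certificates}
One might give up on the later components of $\Omega$ and try to certify only the first. This can also require high degree. The idea is to split a lap into two halves whose amplifications oscillate in $\alpha$ with opposite phases. The full lap contracts, but a certificate has to follow the oscillation.

\begin{theorem}\label{th:deg}
Fix $\gamma\in(0,1)$, $M\ge2$, and a compact interval $\cJ\subset(\ag,M]$ of positive length. For every $m\ge1$, there is an instance with three features and $O(m)$ states such that $(0,M]\subset\Omega$, but there is no certificate of degree $m$ on $\cJ$.
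\end{theorem}
\begin{proof}
\emph{Step 1: The instance.} Apply Lemma~\ref{lem:osc} with $k=5m+11$. Each factor of $B$ has norm at most $1+2M$ on $\cK$, so $\norm B\le e^{O(m)}$ there. Choose $t\ge e^{-O(m)}$ with $\alpha t\le1/4$ and $\alpha^2t|B_{11}|\le2$ on $\cK$. Put $\eta=\ag t$ and
\[
\Lambda_\pm=E(B,\pm t)_{11}=(1-\alpha t)^2\pm\tfrac14\alpha^2tB_{11}.
\]
On $\cK$ we have $0<\Lambda_\pm\le3/2$ and $\Lambda_+\Lambda_-\le1-\eta$. Next, let
\begin{align*}
U&=\diag(1,u^{m+2},u^{2m+4})\,L_{\sqrt t\,(1,1,1)},\\
\nu&=Ue_1=\big(1-\alpha t,\ -\alpha tu^{m+2},\ -\alpha tu^{2m+4}\big)^\tp .
\end{align*}
Then $\norm\nu\le\norm U\le1$ on $\cK$. The purpose of $U$ is that no nonzero matrix polynomial of degree $m$ annihilates $\nu$. At $\alpha_j$, with the sign $\pm$ equal to $(-1)^j$, we have $\Lambda_\pm\ge1+2\alpha_jt$, and so
\begin{equation}\label{eq:peak}
\big(\nu(1)\Lambda_\pm\big)^2\ge(1+\alpha_jt/2)^2\ge1+\eta,
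\end{equation}
where $\nu(1)=1-\alpha t$ is the first entry of $\nu$.

Define $W_\pm=UD^NE(B,\pm t)D^N$. On $\cK$,
\begin{equation}\label{eq:eps}
\norm{W_\pm-\Lambda_\pm\nu e_1^\tp}\le\varepsilon:=e^{O(m)}(1-\ag/M)^N .
\end{equation}
For any constant $C_0$, we can ensure $\varepsilon\le e^{-C_0m}$ with $N=O(m)$. We fix $C_0$ last; the constants in the estimates below do not depend on it. Our word is that of $W_+$ followed by that of $W_-$, and it has length $O(m)$. On $\cK$ we have $\norm{W_-W_+}\le1-\eta+O(\varepsilon)<1$ for large $C_0$. Lemmas~\ref{lem:small} and \ref{lem:lap} now give $(0,M]\subset\Omega$.

\emph{Step 2: A certificate must be small along $\nu$.} Suppose a certificate of degree $m$ exists on $\cJ$. For our chain, \eqref{eq:cert} gives $X_s\succeq H_s^\tp X_{s+1}H_s$ all around the cycle, including at the holding state. Let $X$ and $Y$ be the matrices at the first states of the two halves. Then
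\[
X\succeq W_+^\tp YW_+,\qquad Y\succeq W_-^\tp XW_-\qquad\text{on }\cJ .
\]
Normalize so that $\max_\cJ(\norm X+\norm Y)=1$. The polynomials $x=\nu^\tp X\nu$ and $y=\nu^\tp Y\nu$ are nonnegative on $\cJ$ and have degree at most $5m+10=k-1$.

By \eqref{eq:peak} and \eqref{eq:eps}, we have $x\ge(1+\eta)y-O(\varepsilon)$ at $\alpha_j$ for even $j$. For odd $j$, the same holds with $x$ and $y$ exchanged. Since $\eta\le1$, both cases give
\begin{equation}\label{eq:alt}
(-1)^j(x-y)(\alpha_j)\ge\frac\eta3(x+y)(\alpha_j)-O(\varepsilon).
\end{equation}
Let $w_j=\prod_{i\ne j}|\alpha_j-\alpha_i|^{-1}$. The spacing of the points implies
\[
M^{-k}\le w_j\le\frac{(Ck)^k}{j!\,(k-j)!}\le(2eC)^k .
\]
The $k$-th divided difference of $x-y$ vanishes, which means $\sum_jw_j(-1)^j(x-y)(\alpha_j)=0$. Summing \eqref{eq:alt} with these weights and using $\eta\ge e^{-O(m)}$, we obtain
\[
(x+y)(\alpha_j)\le e^{O(m)}\varepsilon\quad\text{for all }j .
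\]

\emph{Step 3: The whole certificate must be small.} Since $0\preceq X\preceq I$, we have $\norm{X\nu}^2\le x$ at each $\alpha_j$. The entries of $X\nu$ have degree at most $3m+5\le k$. Expand them in powers of $u$. The $j$-th Lagrange basis polynomial has coefficients of total modulus at most $(2M)^kw_j$ in this expansion. Hence all coefficients of $X\nu$ have modulus at most $e^{O(m)}\sqrt\varepsilon$. The $i$-th entry of $X\nu$ is
\[
(1-\alpha t)X_{i1}-u^{m+2}\,\alpha tX_{i2}-u^{2m+4}\,\alpha tX_{i3}.
\]
The polynomials $(1-\alpha t)X_{i1}$, $\alpha tX_{i2}$, and $\alpha tX_{i3}$ have degree at most $m+1$, so the three terms occupy disjoint ranges of powers of $u$. As $|u|\le1$ on $\cJ$, each of these polynomials has modulus at most $e^{O(m)}\sqrt\varepsilon$ there. Dividing by $1-\alpha t\ge3/4$ or by $\alpha t\ge\eta$ gives $\norm X\le e^{O(m)}\sqrt\varepsilon$ on $\cJ$. The same bound holds for $Y$. For large $C_0$, this contradicts the normalization.
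\end{proof}

Take $\cJ$ just above $\ag$ and $M$ large. On the resulting instances, the bound of \cite[Theorem~3]{GuoHu} cannot exceed $\max\cJ$. Neither can any refinement that uses Lyapunov matrices of degree $m$, however their coefficients are chosen. Yet TD(0) is stable all the way up to $M$. Together with Lemma~\ref{lem:small} and Proposition~\ref{pr:upper}, this locates a jump. For three features, degree one suffices in \eqref{eq:cert} on $(0,\ag]$, while the worst-case degree on any fixed longer interval of stable stepsizes is $\Theta(n)$.

\section{Conclusion and Future Work}
We have characterized the stability sets of on-policy linear TD(0) on finite ergodic chains with normalized, spanning features. We have also found the worst-case order, in the number of states, of the number of intervals (for two features) and of the certificate degree (for three). Unlike the case of independent data, solving the SDP at one stepsize above $\ag$ does not guarantee stability at the smaller stepsizes above $\ag$.

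Our examples are nearly deterministic cycles and mix slowly. It remains to determine which sets occur under a given bound on the mixing time, or for reversible chains. We also do not know whether fewer than four features suffice in Theorem~\ref{th:main}, or how the sharp bounds in Proposition~\ref{pr:upper} depend on $d$.

\end{document}
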